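# A Short Proof of Corrected Sensitivity Bounds for Cross-Moment Microaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-moment microaggregation summarizes a cluster of $k$ bounded records by its mean, covariance and coskewness. The main theorem of Parra-Arnau, Domingo-Ferrer and Soria-Comas bounds the sensitivity of this summary, given either as coefficients or as eigenvalues and eigenvectors. Its proof rests on three nonconvex quadratic programs. In this paper, we replace that optimization by a reduction to binary data followed by two short cases. We also show that the theorem is false as stated, so that two corrections are needed. First, the coefficient bounds hold, with equality, for all $k\geqslant 4$, but the coskewness sensitivity doubles at $k=3$. Second, with eigenvectors compared up to sign, the spectral bounds hold for $k\geqslant4$ whenever the eigengaps avoid an explicit interval. For an eigengap inside that interval we double the corresponding term, and we show that no factor below $\sqrt2$ suffices.

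**Index Terms**

Microaggregation, Differential privacy, Sensitivity, Coskewness.

## 1 Introduction

A common way to release a statistic under differential privacy (DP) is to add noise proportional to its sensitivity, the largest change that one record can cause [4]. The constant matters: an overestimate wastes utility, and an underestimate voids the stated guarantee.

Parra-Arnau, Domingo-Ferrer and Soria-Comas [10] proposed splitting a data set into clusters and releasing noisy cross moments of each cluster. Their noise is calibrated by one result, [10, Theorem 11], which bounds the sensitivities of four cluster summaries. Most of its proof is spent on a single coefficient of the coskewness matrix.

That coefficient becomes easy to handle once it is written as an average over distinct records. It is also affine in each data entry, so only zeros and ones need to be considered. What remains are elementary facts about three bits.

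### 1.1 Contribution and Plan of this Paper

Theorem 11 of [10] has counterexamples, so we cannot prove it verbatim. We prove the stated bounds outside two explicit exceptional cases, and lose a factor of two on the affected terms for each exception. In detail:

- We give a short proof of the exact sensitivity of every covariance and coskewness coefficient. The values are those of [10], except that the coskewness value is twice as large for clusters of three records.
- We derive the spectral bounds, with eigenvectors compared up to sign. The only further change is a factor of two on each eigenvector whose eigengap lies in $(\delta/\sqrt2,\,5\delta/3)$, where $\delta$ is the bound on the change of its matrix in Frobenius norm. The only nontrivial result quoted is Weyl's monotonicity principle.
- We show that neither exception can be dropped. The factor for three records is optimal. The optimal eigenvector factor lies between $\sqrt2$ and $2$, and we do not determine it.

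Section 2 fixes the notation, and Section 3 recalls the original statement and related work. Section 4 contains the whole proof. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Notation and Background

A cluster $\mathcal C$ consists of $k$ records with $d$ attributes. Attribute $i$ takes values in $[0,\Lambda_i]$ with $\Lambda_i>0$, and $\Lambda=(\Lambda_1,\dots,\Lambda_d)$. Two clusters $\mathcal C,\mathcal C'$ are *neighbors* if one arises from the other by replacing one record. Primes mark quantities computed on $\mathcal C'$.

### 2.1 Sensitivity

**Definition 1 (Local and global sensitivity).** For a vector-valued query $f$, the local sensitivity $\mathrm{LS}(f,\mathcal C)$ is the supremum of $\|f(\mathcal C')-f(\mathcal C)\|_1$ over the neighbors $\mathcal C'$ of $\mathcal C$. The global sensitivity is $\mathrm{GS}(f)=\sup_{\mathcal C}\mathrm{LS}(f,\mathcal C)$.

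### 2.2 Statistical Quantities

For columns $x,y,z\in\mathbb R^k$ with means $\bar x,\bar y,\bar z$, the unbiased covariance ($k\geqslant2$) and coskewness ($k\geqslant3$) are [5]

$$q=\frac1{k-1}\sum_{a=1}^k(x_a-\bar x)(y_a-\bar y),\qquad \phi=\frac{k}{(k-1)(k-2)}\sum_{a=1}^k(x_a-\bar x)(y_a-\bar y)(z_a-\bar z).$$

When the columns are attributes $i,j,l$ of a cluster, we write $q_{ij}$ and $\phi_{ijl}$. The covariance matrix is $Q=[q_{ij}]$, and the coskewness slices are the symmetric $d\times d$ matrices $\Phi^j=[\phi_{ijl}]_{i,l}$.

The four queries of [10] are the following:

- $f_{1,c}$ returns the $d$ means and the $q_{ij}$ with $i\leqslant j$. The query $f_{2,c}$ appends the $\phi_{ijl}$ with $i\leqslant j\leqslant l$.
- $f_{1,e}$ returns the $d$ means and the eigenvalues and unit eigenvectors of $Q$. The query $f_{2,e}$ appends those of $\Phi^1,\dots,\Phi^d$.

### 2.3 Symmetric Matrices

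The eigenvalues of a symmetric matrix $A$ are listed as $\lambda_1(A)\geqslant\dots\geqslant\lambda_d(A)$, and its orthonormal eigenvectors $v_1,\dots,v_d$ in the same order. The $i$-th eigengap is $\gamma_i(A)=\min_{j\neq i}|\lambda_j(A)-\lambda_i(A)|$. A bound containing the inverse of a zero eigengap is read as $+\infty$. For $d=1$ we set $\gamma_1=\infty$.

An eigenvector is determined at best up to sign, and [10] does not fix a convention. When comparing $v_i$ with $v_i'$, we orient the latter so that $v_i^{\mathrm T}v_i'\geqslant0$, as in [11]. Our counterexamples hold under every choice of signs.

We use *Weyl's monotonicity principle* [1, §III.2]: if $A,M$ are symmetric and $M-A$ is positive semidefinite, then $\lambda_i(M)\geqslant\lambda_i(A)$ for every $i$.

## 3 State of the Art

### 3.1 Sensitivity of Cross Moments

With its matrix products expanded, [10, Theorem 11] defines

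$$\begin{aligned}
\hat\Lambda_{1,c}&=\|\Lambda\|_1+\sum_{i\leqslant j}\Lambda_i\Lambda_j, &
\hat\Lambda_{1,e}&=\|\Lambda\|_1+\sqrt d\,\|\Lambda\|_2^2\Big(1+\sum_i\frac1{\gamma_i(Q)}\Big),\\
\hat\Lambda_{2,c}&=\hat\Lambda_{1,c}+\sum_{i\leqslant j\leqslant l}\Lambda_i\Lambda_j\Lambda_l,\quad &
\hat\Lambda_{2,e}&=\hat\Lambda_{1,e}+\sqrt d\,\|\Lambda\|_2^2\sum_j\Lambda_j\Big(1+\sum_i\frac1{\gamma_i(\Phi^j)}\Big),
\end{aligned}$$

and asserts, for $m=1,2$, that

$$\mathrm{GS}(f_{m,c})\leqslant\hat\Lambda_{m,c}/k,\qquad \mathrm{LS}(f_{m,e},\mathcal C)\leqslant\hat\Lambda_{m,e}/k. \tag{1}$$

The sensitivity $\Lambda_i\Lambda_j/k$ of a covariance coefficient was also obtained by Liu [8]. For coskewness, the only earlier argument we know is that of [10, Lemma 7 and Proposition 8]. It locates the stationary points of a cubic, examines Hessians on a box and its faces, and arrives at three nonconvex quadratic programs. One is solved by a long case analysis, and the other two are said to be analogous.

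Those three programs compare the two ends of an edge of the box. They therefore cover replacements that alter a single attribute. The counterexample for $k=3$ comes from opposite vertices, which are Case 2 of our proof.

Writing unbiased moment estimators as averages over distinct records is classical [7], and so is the fact that a multiaffine function on a box attains its extremes at vertices. Our contribution is the two-case estimate that follows these steps.

### 3.2 Perturbation of Eigenvalues and Eigenvectors

The spectral part of [10] quotes the inequality $\|v_i'-v_i\|_2\leqslant\|A'-A\|_2/\gamma_i(A)$, which does not hold in general (Example 9). Yu, Wang and Samworth [11] prove it with an additional factor $2^{3/2}$. Gilad-Bachrach and Gonen [6] bound the local sensitivity of a leading eigenvector, up to sign, with an unspecified constant. They also recall an example of Chaudhuri, Sarwate and Sinha [2] in which one record exchanges two eigenvectors. Examples 9 and 10 adapt that idea.

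To keep the constants of [10] where we can, we prove the estimates we need in Proposition 6. Its ingredients are known. The eigenvalue argument is the one used for Fannes' inequality in [9]. The eigenvector argument combines the residual estimate of [11] with a one-vector form of the Davis–Kahan $\sin2\theta$ theorem [3].

## 4 Sensitivity of Cross-Moment Microaggregation

We first reduce the problem to binary data, then bound the coefficients, and finally pass to the spectra. Throughout, $\kappa=2$ if $k=3$, and $\kappa=1$ if $k\geqslant4$.

### 4.1 Reduction to Binary Data

Let $\mathbb E_n$ denote the average of an expression over all assignments of *distinct* values in $\{1,\dots,n\}$ to those indices $a,b,c$ that occur in it. We abbreviate $\mathbb E=\mathbb E_{k-1}$.

**Lemma 2 (Averages over distinct records).** We have

$$q=\mathbb E_k[x_ay_a-x_ay_b],\qquad \phi=\mathbb E_k[x_ay_az_a-x_ay_az_b-x_ay_bz_a-x_by_az_a+2x_ay_bz_c]. \tag{2}$$

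*Proof:* Both sides of each identity are linear in each column and vanish when a column is constant. We may thus assume that each column sums to zero.

Put $P=\sum_ax_ay_az_a$. Summed over distinct indices, each of the three two-index monomials gives $-P$, and $x_ay_bz_c$ gives $-\sum_{a\ne b}x_ay_b(z_a+z_b)=2P$. The second average is therefore

$$\frac Pk+\frac{3P}{k(k-1)}+\frac{4P}{k(k-1)(k-2)}=\frac{kP}{(k-1)(k-2)}=\phi.$$

Likewise, the first average is $\big(\frac1k+\frac1{k(k-1)}\big)\sum_ax_ay_a=q$. ■

From now on, we divide each column by its $\Lambda_i$, so that all entries lie in $[0,1]$. We let the columns $x,y,z$ vary independently. This only enlarges the set of possible data, so our upper bounds also cover repeated attributes, as in $\phi_{iij}$. The replaced record is taken to be the last one.

**Lemma 3 (Reduction to bits).** To bound $|q'-q|$ or $|\phi'-\phi|$, it suffices to consider entries in $\{0,1\}$, with the last record changing from $(0,0,0)$ to some $(\xi,\eta,\zeta)\in\{0,1\}^3$. In that situation,

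$$k(q'-q)=-\mathbb E\,t_a,\qquad\text{where } t_a=\xi y_a+\eta x_a-\xi\eta\in[-1,1], \tag{3}$$

and, writing $B_{xy}=\mathbb E[2x_ay_b-x_ay_a]$ and similarly for the other pairs,

$$k(\phi'-\phi)=\xi\eta\zeta-\xi\eta\,\mathbb Ez_a-\xi\zeta\,\mathbb Ey_a-\eta\zeta\,\mathbb Ex_a+\xi B_{yz}+\eta B_{xz}+\zeta B_{xy}. \tag{4}$$

*Proof:* Each difference is affine in every single entry of the shared records, the old record and the new record. We can thus move these entries to $0$ or $1$, one at a time, without decreasing its absolute value. Replacing a column $x$ by $1-x$ in both clusters affects only the sign of the difference, so we can make the old record zero.

In (2), the terms that avoid record $k$ cancel in the difference, and the others vanish on the old cluster. Each index of a monomial equals $k$ with probability $1/k$, and its remaining indices are then uniform and distinct in $\{1,\dots,k-1\}$. Collecting terms gives (3) and (4). Finally, $t_a$ is one of $0$, $x_a$, $y_a$ and $x_a+y_a-1$. ■

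### 4.2 Sensitivity of the Coefficients

**Proposition 4 (Mean and covariance).** For $k\geqslant2$, the mean of attribute $i$ has global sensitivity $\Lambda_i/k$, and $q_{ij}$ has global sensitivity $\Lambda_i\Lambda_j/k$.

*Proof:* The upper bound is clear for the mean, and follows from (3) for the covariance. Both are attained by replacing one record of the all-zero cluster with $\Lambda$. ■

**Proposition 5 (Coskewness).** For $k\geqslant3$, the coefficient $\phi_{ijl}$ has global sensitivity $\kappa\,\Lambda_i\Lambda_j\Lambda_l/k$.

*Proof:* Let $D$ be the right-hand side of (4). By Lemma 3, the upper bound amounts to $|D|\leqslant\kappa$ for binary data.

*Case 1: one of $\xi,\eta,\zeta$ is zero.* By symmetry, let $\zeta=0$. Then

$$D=\mathbb E[t_a(2z_b-z_a)],$$

so $|D|\leqslant2$. If $k\geqslant4$, a third distinct index is available, and

$$|D|=\big|\mathbb E[t_a(z_b+z_c-z_a)]\big|\leqslant\mathbb E|z_b+z_c-z_a|\leqslant1.$$

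For the last step, fix the set $\{a,b,c\}$ and average over which element is $a$. If exactly two of the three bits are ones, the absolute values are $0,0,2$. Otherwise, none of them exceeds $1$.

*Case 2: $\xi=\eta=\zeta=1$.* Bits $u,w$ satisfy $2uw=u+w-|u-w|$. Substituting this into (4) gives $D=1-S+T/2$, where

$$S=\mathbb E\big[|x_a-y_b|+|y_a-z_b|+|z_a-x_b|\big],\qquad T=\mathbb E\big[|x_a-y_a|+|y_a-z_a|+|z_a-x_a|\big].$$

The triangle inequality $|x_a-y_a|\leqslant|x_a-z_b|+|y_a-z_b|$ and its two cyclic shifts give $0\leqslant T\leqslant2S$. Hence $1-S\leqslant D\leqslant1$. Since $S\leqslant3$, we get $|D|\leqslant2$. If $k\geqslant4$, then

$$S=\mathbb E\big[|x_a-y_b|+|y_b-z_c|+|z_c-x_a|\big]\leqslant2,$$

because three bits cannot be pairwise different. Thus $|D|\leqslant1$.

To attain the bound, change the last record from $0$ to $\Lambda$. If all shared records are $0$, then $D=1$. If $k=3$ and the shared records are $0$ and $\Lambda$, then $S=3$, $T=0$ and $D=-2$. ■

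### 4.3 Sensitivity of the Eigenvalues and Eigenvectors

Let $\omega(r)=2$ for $1/\sqrt2<r<5/3$, and $\omega(r)=1$ otherwise. For a symmetric $d\times d$ matrix $A$ and $\delta>0$, define

$$R(A,\delta)=\sqrt d\,\delta\Big(1+\sum_{i=1}^d\frac{\omega(\gamma_i(A)/\delta)}{\gamma_i(A)}\Big).$$

**Proposition 6 (Eigenvalues and eigenvectors).** Let $A,A'$ be symmetric with $\|A'-A\|_{\mathrm F}\leqslant\delta$, and let their eigenvectors be oriented so that $v_i^{\mathrm T}v_i'\geqslant0$. Then

$$\sum_i|\lambda_i'-\lambda_i|+\sum_i\|v_i'-v_i\|_1\leqslant R(A,\delta).$$

*Proof:* Let $H=A'-A$ have eigenvalues $\mu_1\geqslant\dots\geqslant\mu_d$, so that $\sum_j\mu_j^2\leqslant\delta^2$.

*Eigenvalues.* Split $H=H_+-H_-$ into its positive and negative parts, and put $M=A+H_+=A'+H_-$. By monotonicity, $|\lambda_i'-\lambda_i|\leqslant(\lambda_i(M)-\lambda_i)+(\lambda_i(M)-\lambda_i')$. Summing over $i$,

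$$\sum_i|\lambda_i'-\lambda_i|\leqslant\operatorname{tr}H_++\operatorname{tr}H_-=\sum_j|\mu_j|\leqslant\sqrt d\,\delta.$$

*Eigenvectors.* Fix $i$. We may assume $d\geqslant2$ and $\gamma=\gamma_i(A)>0$. Since $\|\cdot\|_1\leqslant\sqrt d\,\|\cdot\|_2$, it suffices to show that $\|v_i'-v_i\|_2\leqslant\omega(\gamma/\delta)\,\delta/\gamma$.

Let $\theta\in[0,\pi/2]$ be the angle between $v_i$ and $v_i'$, and let $s=\mu_1-\mu_d\leqslant\sqrt2\,\delta$. The weights $p_j=(v_j^{\mathrm T}v_i')^2$ sum to one, and $p_i=\cos^2\theta$. For any real $\tau$, taking norms in $(A-\tau I)v_i'=((\lambda_i'-\tau)I-H)v_i'$ gives

$$\sum_jp_j(\lambda_j-\tau)^2\leqslant\max_j(\lambda_i'-\tau-\mu_j)^2.$$

We apply this twice:

- For $\tau=\lambda_i$, the left side is at least $\gamma^2\sin^2\theta$. The right side is at most $s^2$, because $\mu_d\leqslant\lambda_i'-\lambda_i\leqslant\mu_1$ by monotonicity.
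- For $\tau=\lambda_i'-(\mu_1+\mu_d)/2$, the right side is $s^2/4$. The left side is at least the variance $\sum_{j<l}p_jp_l(\lambda_j-\lambda_l)^2$, which is at least $\gamma^2p_i(1-p_i)=\gamma^2\sin^2(2\theta)/4$.

Consequently,

$$\max\{\sin\theta,\sin2\theta\}\leqslant\sqrt2\,\delta/\gamma. \tag{5}$$

Now $\|v_i'-v_i\|_2=\sin\theta/\cos(\theta/2)\leqslant\sqrt2\sin\theta\leqslant\min\{\sqrt2,\,2\delta/\gamma\}$, which settles the range $\gamma<5\delta/3$. If $\gamma\geqslant5\delta/3$, both sines in (5) are below $\sqrt3/2$. The first forces $\theta<\pi/3$, and the second then forces $\theta<\pi/6$. Hence

$$\|v_i'-v_i\|_2=\frac{\sin2\theta}{2\cos\theta\cos(\theta/2)}\leqslant\frac23\sin2\theta\leqslant\frac\delta\gamma.\qquad■$$

### 4.4 Sensitivity of the Four Queries

**Theorem 7 (Corrected bounds for 1,2-cross-moment microaggregation).** Let $k\geqslant2$ for $f_{1,c},f_{1,e}$, and $k\geqslant3$ for $f_{2,c},f_{2,e}$. Put $\delta_0=\|\Lambda\|_2^2/k$, and $\delta_j=\kappa\Lambda_j\delta_0$ for $j=1,\dots,d$.

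(i) $\mathrm{GS}(f_{1,c})=\hat\Lambda_{1,c}/k$. If $k\geqslant4$, then $\mathrm{GS}(f_{2,c})=\hat\Lambda_{2,c}/k$. If $k=3$, then

$$\mathrm{GS}(f_{2,c})\leqslant\frac13\Big(\hat\Lambda_{1,c}+2\sum_{i\leqslant j\leqslant l}\Lambda_i\Lambda_j\Lambda_l\Big).$$

(ii) For every cluster $\mathcal C$, with eigenvectors oriented as in Section 2.3,

$$\mathrm{LS}(f_{1,e},\mathcal C)\leqslant\frac{\|\Lambda\|_1}k+R(Q,\delta_0),\qquad \mathrm{LS}(f_{2,e},\mathcal C)\leqslant\frac{\|\Lambda\|_1}k+R(Q,\delta_0)+\sum_{j=1}^dR(\Phi^j,\delta_j).$$

The first bound equals $\hat\Lambda_{1,e}/k$ if no ratio $\gamma_i(Q)/\delta_0$ lies in $(1/\sqrt2,5/3)$. The second equals $\hat\Lambda_{2,e}/k$ if, in addition, $k\geqslant4$ and no ratio $\gamma_i(\Phi^j)/\delta_j$ lies in that interval.

*Proof:* For the upper bounds in (i), sum Propositions 4 and 5 over the returned coefficients. The two equalities hold because replacing one record of the all-zero cluster with $\Lambda$ attains all the bounds involved at once.

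For (ii), the same propositions give $\|Q'-Q\|_{\mathrm F}\leqslant\|\Lambda\Lambda^{\mathrm T}\|_{\mathrm F}/k=\delta_0$ and $\|\Phi^{j\prime}-\Phi^j\|_{\mathrm F}\leqslant\delta_j$. Apply Proposition 6 to each matrix, and add $\|\Lambda\|_1/k$ for the means. Setting $\omega=\kappa=1$ gives the expressions of Section 3.1. ■

## 5 Counterexamples to the Uncorrected Bounds

This section shows that three of the four inequalities in (1) can fail. It is not needed for Theorem 7.

**Example 8 (Three records).** Let $d=1$ and $\Lambda_1=3$, and take the neighbors $(0,3,0)$ and $(0,3,3)$. Their mean, variance and coskewness are $(1,3,9)$ and $(2,3,-9)$, respectively. Thus $\mathrm{GS}(f_{2,c})\geqslant19$, whereas $\hat\Lambda_{2,c}/k=(3+9+27)/3=13$.

**Example 9 (Covariance eigenvectors, any cluster size).** Let $d=2$, $k\geqslant2$ and $\Lambda=(2h,h)$ with $h=1/10$. Place $k-1$ records at the origin, and change the last record from $(2h,0)$ to $(0,h)$. Then

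$$Q=\operatorname{diag}(4h^2/k,\,0),\qquad Q'=\operatorname{diag}(0,\,h^2/k).$$

The two eigenvectors are exchanged, so $\mathrm{LS}(f_{1,e},\mathcal C)\geqslant4$ for any choice of signs. However,

$$\frac{\hat\Lambda_{1,e}}k=\frac{3h+5\sqrt2\,h^2}k+\frac{5\sqrt2}2<3.8.$$

Here $\|v_1'-v_1\|_2=\sqrt2$ while $\|Q'-Q\|_2/\gamma_1(Q)=1$, which also refutes the inequality quoted in Section 3.2.

In Example 9, the slice $\Phi^2$ is zero and $\hat\Lambda_{2,e}$ is infinite. The next example keeps all eigengaps positive.

**Example 10 (Both spectral queries).** Let $d=2$, $L>0$, $\Lambda=(L+1,3)$ and $k=9n+1$. The shared records are $4n$ copies of $(0,0)$, $2n$ copies each of $(3,0)$ and $(0,3)$, and $n$ copies of $(3,3)$. Under their empirical distribution the two attributes are independent, each with mean $1$ and with second and third central moments equal to $2$.

Change the last record from $(L+1,1)$ to $(1,2)$. A last record at offset $u$ from $(1,1)$ yields the covariance matrix $2I+uu^{\mathrm T}/k$. Therefore

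$$Q=2I+\operatorname{diag}(L^2/k,\,0),\qquad Q'=2I+\operatorname{diag}(0,\,1/k).$$

The eigenvectors are again exchanged, so $\mathrm{LS}(f_{m,e},\mathcal C)\geqslant4$ for $m=1,2$.

Fix $L$ and let $n\to\infty$. Then $\Phi^1\to\operatorname{diag}(2,0)$ and $\Phi^2\to\operatorname{diag}(0,2)$, so their eigengaps tend to $2$. Every term of $\hat\Lambda_{m,e}/k$ thus tends to zero, except those for the eigenvectors of $Q$, and

$$\frac{\hat\Lambda_{m,e}}k\longrightarrow2\sqrt2\;\frac{(L+1)^2+9}{L^2}.$$

For $L=10$ the limit is below $3.7$, so both spectral inequalities in (1) fail for large $n$. As $L\to\infty$, the limit tends to $4/\sqrt2$. Hence the value $2$ in the definition of $\omega$ cannot be replaced by any number smaller than $\sqrt2$.

## 6 Conclusions

The sensitivity of the coskewness can be found without calculus or quadratic programming. After a reduction to bits, it follows from one three-term average and the triangle inequality. The argument also explains the threshold $k\geqslant4$: both cases use three distinct records besides the one being replaced.

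For clusters of at least four records, the coefficient bounds of [10] are correct and cannot be improved. For three records, the coskewness sensitivity doubles. The spectral bounds need a further correction when an eigengap is comparable to the change that one record can cause. With eigenvectors compared up to sign, doubling the affected terms is enough.
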